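\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{times}
\usepackage[titletoc,title]{appendix}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vone}{\vec{1}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\norm}[2][]{\Vert #2\Vert_{#1}}
\newcommand{\dotp}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Packing, Covering and the Conjugate Gradient Barrier via Diameter Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packing and covering linear programs of size $N$ can be approximated within $1\pm\epsilon$ in time $\Ot(N/\epsilon)$, and for sparse programs this bound has stood since 2015. The best evidence against a faster algorithm, due to Kyng, Wang and Zhang, only rules out time $\Ot(N/\epsilon^{0.165})$, assuming that the conjugate gradient method cannot be improved on sparse linear systems.
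We tie the $1/\epsilon$ barrier to the conjugate gradient barrier in both directions.
First, an $\Ot(N/\epsilon^{a})$ algorithm for packing or covering would solve $k$ linear systems with a common sparse $n\times n$ matrix of condition number $\kappa$ in time $\Ot(n\kappa+kn\kappa^{a})$. Thus the exponent $1$ is optimal unless conjugate gradient, run on each right-hand side, can be beaten by a polynomial factor. The same holds for directed two-commodity flow. For a single right-hand side we raise $0.165$ to $1/2$.
Conversely, an $\Ot(n\kappa^a)$ algorithm for sparse linear systems would solve sparse packing and covering programs in time $\Ot(N/\epsilon^{(2+a)/3})$.
Along the way we show that sparse packing and sparse covering have exactly the same optimal exponent.
The main tool is a diameter reduction for linear equations, which extends the variable duplication of Wang, Rao and Mahoney.
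\end{abstract}

\section{Introduction}

In standard form, the fractional covering problem and its dual, the fractional packing problem, are the linear programs (LPs)
\begin{equation}\label{eq:LP}
\min_{x\geq 0}\{\vone^Tx:Ax\geq\vone\}
\qquad\text{and}\qquad
\max_{y\geq 0}\{\vone^Ty:A^Ty\leq\vone\},
\end{equation}
where $A\in\R^{m\times n}_{\geq0}$ has no zero row or column. We write $\opt$ for their common value. An \emph{$\epsilon$-approximation} is a feasible solution with value in $(1\pm\epsilon)\opt$. The \emph{size} $N$ of a matrix is its total number of non-zeros, rows and columns. A matrix is \emph{$s$-sparse} if no row or column has more than $s$ non-zeros. We use $\Ot$ to hide poly-log factors in all parameters, and $\Ot_s$ to hide $s^{O(1)}$ as well. As in~\cite{KWZ20}, time is measured in the Real RAM model. Algorithms may be randomized and must succeed with high probability.

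Width-independent solvers for~\eqref{eq:LP} come in two families. Those based on Lagrangian relaxation, e.g.,~\cite{LN93,Young01,KY14}, depend at least quadratically on $1/\epsilon$. Those based on accelerated first-order methods do better. Allen-Zhu and Orecchia~\cite{AO15} obtained time $\Ot(N/\epsilon)$ for packing and $\Ot(N/\epsilon^{1.5})$ for covering. Wang, Rao and Mahoney~\cite{WRM16} closed this gap by duplicating the variables of a covering LP so that each copy lies in a small interval. Diakonikolas and Kornowski~\cite{DK26} recently matched $\Ot(N/\epsilon)$ with a deterministic parallel algorithm, and they showed that deterministic algorithms which see $A$ only through matrix-vector products need $\tilde\Omega(1/\epsilon)$ products.

Much less is known about algorithms that can read $A$. The natural benchmark is a linear system $Mx=b$, where $M$ is $n\times n$ and $s$-sparse with singular values in $[1/\kappa,1]$. The conjugate gradient method (CG) on the normal equations~\cite{HS52} solves it to relative error $\delta$ in time $O(sn\kappa\log(\kappa/\delta))$. This is optimal in the matrix-vector model~\cite{DEM26,Shamir26}, and we know of no polynomially faster algorithm when $\kappa\le n$. (For larger $\kappa$, time $\Ot_s(n^2)$ is possible; see~\cite{Kelner26}.) Kyng, Wang and Zhang~\cite{KWZ20} showed that an $\Ot(N/\epsilon^{0.165})$ packing solver would improve on CG. All exponents between $0.165$ and $1$ were left open.

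In this paper, we compare the two problems through reductions that preserve the exponent. For $a\in[0,1]$, say that packing, or covering, \emph{has exponent $a$} if $s$-sparse instances can be $\epsilon$-approximated in time $\Ot_s(N\epsilon^{-a})$. Linear systems have exponent $a$ if they can be solved in time $\Ot_s(n\kappa^a)$. \emph{Batched} linear systems have exponent $a$ if, for every $k$, any $k$ systems with the same matrix can be solved in total time $\Ot_s(n\kappa+kn\kappa^a)$. Let $\alpha_{\rm pack}$, $\alpha_{\rm cov}$, $\alpha_{\rm lin}$ and $\alpha_{\rm batch}$ be the infima of the achievable exponents. The best known bound on each is $1$. We prove that
\begin{equation}\label{eq:main}
\alpha_{\rm batch}\;\leq\;\alpha_{\rm pack}\;=\;\alpha_{\rm cov}\;\leq\;\frac{2+\alpha_{\rm lin}}{3}.
\end{equation}
\begin{itemize}
\item
The first inequality (Theorem~\ref{thm:hard}) says that the bounds of~\cite{AO15,WRM16} have the optimal exponent, unless for some $a<1$ one can always solve $\kappa^{1-a}$ sparse systems with a common matrix for the price of one. The hard instances are $3$-sparse and have constant width. The conclusion extends to mixed packing-covering LPs and $\ell_\infty$-regression, where the $1/\epsilon$ rate is due to~\cite{Sherman17,BSW19}. It also extends to maximum two-commodity flow in directed graphs. There, Chen, Graur and Sidford~\cite{CGS25} achieve time $N^{1+o(1)}/\epsilon$ and ask for the optimal dependence on $\epsilon$, and the earlier hardness result~\cite{DKZ22} loses a factor $\mathrm{poly}(N)$ in the accuracy. Our reductions lose only poly-log factors, so they also apply to running times with $N^{o(1)}$ overhead.
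\item
The equality (Theorem~\ref{thm:equiv}) says that a discrepancy like the one removed in~\cite{WRM16} cannot recur for sparse programs. Any algorithm for one of the two problems, even one that returns no dual solution, solves the other equally fast. Indeed, it is enough to handle fractional exact cover with sets of size at most three.
\item
The last inequality (Theorem~\ref{thm:solver}) says that an assumption on linear systems is unavoidable. Every polynomial improvement on CG gives a polynomial improvement for sparse packing and covering.
\end{itemize}
We do not obtain an exact equivalence with linear systems. The assumption $\alpha_{\rm batch}=1$ is formally stronger than $\alpha_{\rm lin}=1$, although we know of no polynomial saving from batching when $k$ and $\kappa$ are small powers of $n$. For a single right-hand side, the setting of~\cite{KWZ20}, we prove that every $a<1/2$ would beat CG for $\kappa$ close to $n$. Also, the last two relations in~\eqref{eq:main} concern sparse programs only.

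Section~\ref{sec:challenges} describes the obstacles and the ideas that we borrow. Section~\ref{sec:diam} presents the diameter reduction. Sections~\ref{sec:equiv}, \ref{sec:hard} and~\ref{sec:solver} prove the equality and the two inequalities in~\eqref{eq:main}. Two gadget constructions are deferred to Appendix~\ref{app:proofs}.

\section{High-level Description of Challenges}\label{sec:challenges}

Linear equations in bounded variables are easy to express as a packing LP: one adds a complement for each variable and rewards the constraints for being tight, as in~\cite{KWZ20}. The difficulty is to keep $\epsilon$ as large as $1/\kappa$. There are three places where accuracy can be lost.
\begin{itemize}
\item
An approximate LP solution has a small residual only in $\ell_1$. Passing first to the $\ell_2$ residual and then to the error in $x$ would cost a factor $\kappa^2$. We instead use a system whose symmetric part is $\Theta(1/\kappa)I$. On a box, its $\ell_1$ residual bounds the squared error at the cost of one factor $\kappa$.
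\item
The convergence of CG depends on the Euclidean norm of the solution, whereas the LP needs a bound on every coordinate. The trivial bounds inflate the squared diameter, and hence $1/\epsilon$, by a factor $n$. Given better bounds, we duplicate each variable in proportion to its weight, which turns the box into a cube of about the same dimension. The idea of duplication comes from~\cite{WRM16}, and a similar splitting equalizes weights in row sampling~\cite{CP15}. Here the equations are duplicated too, in a pattern that keeps the matrix small.
\item
Good coordinate-wise bounds depend on the unknown solution. This is where batching helps. After a random rotation of the right-hand sides~\cite{AC09}, all $k$ solutions fit in one tight box. We find that box with a few runs of CG, in the way that effective resistances are estimated in~\cite{SS11}.
\end{itemize}

For the converse, we need a method that solves few linear systems, all of them well-conditioned. Short-step interior point methods need about $\sqrt n$ steps, because every coordinate must stay inside its Newton region, and their systems can be badly conditioned. We start from the primal-dual Newton step~\cite{KMY89} with a proximal term~\cite{Rock76,FO12}, which controls the conditioning. We then freeze the coordinates that would move too far, and truncate the large components of the step. Truncation is a key device in~\cite{AO15}, and perturbing the instance at a few bad coordinates is one in~\cite{Madry13}. Both operations break the invariant that the method maintains. We show that the total damage is small in $\ell_1$, and that is enough because the coordinate-wise diameter is bounded. The resulting number of steps, $\epsilon^{-2/3}$, is familiar from Newton methods for smooth monotone operators~\cite{MS12}.

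\section{Diameter Reduction Method for General Linear Equations}\label{sec:diam}

We call $[-1,1]^n$ the \emph{cube}. A matrix is \emph{balanced} if the absolute values in each row, and in each column, sum to at most $1$. The \emph{weight} of an affine map $z\mapsto Cz+f$ is
\[
W=\norm[1]{f}+2\sum_{i,j}|C_{ij}| .
\]

Let $C$ be $n\times n$ and $s$-sparse, with $W>0$. Put $w_i=|f_i|+\sum_j(|C_{ij}|+|C_{ji}|)$, so that $\sum_iw_i=W$. Let $n_i$ be the smallest power of two that is at least $\max\{1,nw_i/W\}$. We make copies $(i,l)$, $l\in[n_i]$, of both variable $i$ and equation $i$, and we set $\bar f_{(i,l)}=\frac nW\cdot\frac{f_i}{n_i}$ and
\[
\bar C_{(i,l),(j,l')}=
\begin{cases}
\dfrac nW\cdot\dfrac{C_{ij}}{\max\{n_i,n_j\}} & \text{if } l\equiv l' \pmod{\min\{n_i,n_j\}},\\[2mm]
0&\text{otherwise.}
\end{cases}
\]
Let $P$ be the map that copies coordinates, $(Pz)_{(i,l)}=z_i$, and let $Q$ be the map that averages the copies of each coordinate. Both send the cube into the cube, and $QP=I$.

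\begin{lemma}\label{lem:dup}
The matrix $\bar C$ is balanced, has dimension at most $3n$ and size $O(sn)$, and is skew-symmetric if $C$ is. Moreover $\norm[\infty]{\bar f}\le1$, and for all $z$ and $\bar z$,
\begin{equation}\label{eq:dup}
\bar CPz+\bar f=\tfrac nW\,Q^T(Cz+f),\qquad
P^T(\bar C\bar z+\bar f)=\tfrac nW\,(CQ\bar z+f).
\end{equation}
\end{lemma}
\begin{proof}
Since $n_i\le1+2nw_i/W$, the dimension is at most $3n$. Each non-zero $C_{ij}$ gives $\max\{n_i,n_j\}\le n_i+n_j$ non-zeros, for a total of at most $6sn$. Every row of the $(i,j)$ block of $\bar C$ sums to $\frac nWC_{ij}/n_i$, and every column of it sums to $\frac nWC_{ij}/n_j$. The row sums give the first identity and the column sums give the second. The entries of a block have the same sign, so the bounds on $\bar C$ and $\bar f$ follow from $n_i\ge nw_i/W$. The pattern of non-zeros is symmetric in the two indices, so skew-symmetry is preserved.
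\end{proof}

Balanced equations can be expressed by a very restricted LP. An instance of \emph{exact cover} is a $3$-sparse matrix $E\in\{0,1\}^{m\times n}$, without zero rows or columns, for which $Ex=\vone$ is promised to have a solution in $[0,1]^n$. The task is to find $x\in[0,1]^n$ with $\norm[1]{Ex-\vone}\le\epsilon m$. The problem has exponent $a$ if this can be done in time $\Ot(m\epsilon^{-a})$. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:circuit}
Let $C$ be a balanced matrix of size $N$, and suppose that $Cz+f=0$ has a solution in the cube. For $\epsilon\in(0,1)$, one can build in time $\Ot(N)$ an exact cover instance $E$ of size $O(N\log(N/\epsilon))$ with the following property. From any $x$ with entries in $[0,1]$, one can read off a point $z$ in the cube with $\norm[1]{Cz+f}\le O(\norm[1]{Ex-\vone})+\epsilon$.
\end{lemma}

We will use the two lemmas in the following form.

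\begin{lemma}\label{lem:cube}
Suppose that exact cover has exponent $a$, and that $Cz+f=0$ has a solution in the cube.
\begin{enumerate}
\item If $C$ is balanced and has size $N$, then one can find $z$ in the cube with $\norm[1]{Cz+f}\le\epsilon N$ in time $\Ot(N\epsilon^{-a})$.
\item If $C$ is $n\times n$ and $s$-sparse, then one can find $z$ in the cube with $\norm[1]{Cz+f}\le\epsilon W$ in time $\Ot_s(n\epsilon^{-a})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, apply Lemma~\ref{lem:circuit} with $\epsilon/2$, and solve the exact cover instance to accuracy $\Theta(\epsilon/\log(N/\epsilon))$. For part 2, the first identity in~\eqref{eq:dup} shows that $\bar C\bar z+\bar f=0$ has a solution in the cube. Part 1, with accuracy $\Theta(\epsilon/s)$, gives $\bar z$ with $\norm[1]{\bar C\bar z+\bar f}\le\epsilon n$. Since $P^T$ does not increase $\ell_1$ norms, the second identity shows that $z=Q\bar z$ works.
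\end{proof}

\section{Equivalence of Packing and Covering}\label{sec:equiv}

Say that two-commodity flow has exponent $a$ if, in directed acyclic graphs with $N$ unit-capacity edges, the maximum total flow of two commodities can be $\epsilon$-approximated in time $\Ot(N\epsilon^{-a})$.

\begin{theorem}\label{thm:equiv}
If one of packing, covering and exact cover has exponent $a$, then all three do. If two-commodity flow has exponent $a$, then so do all three.
\end{theorem}

We first restate a sparse LP as a game on the cube. For a skew-symmetric matrix $K$, a vector $q$, and a point $z$ in the cube, let
\[
\gap(z)=\max_{\norm[\infty]{z'}\le1}\dotp{Kz+q,z-z'}=\dotp{q,z}+\norm[1]{Kz+q}.
\]
Some point of the cube has gap $0$, because a continuous variational inequality on a compact convex set has a solution.

\begin{lemma}\label{lem:game}
Given an $s$-sparse instance of~\eqref{eq:LP}, one can build in linear time an $s$-sparse skew-symmetric $K$ of dimension $m+n$ and a vector $q$, of weight $W=O(s^3\opt)$, with the following property. Any $z$ in the cube can be converted in linear time to feasible solutions $\hat x,\hat y$ of~\eqref{eq:LP} with $\vone^T\hat x-\vone^T\hat y\le\gap(z)$.
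\end{lemma}
\begin{proof}
Let $v_j=1/\max_iA_{ji}$ and $u_i=\sum_{j:A_{ji}>0}v_j$. The vector $v/s$ is a feasible packing, so $\vone^Tv\le s\opt$. Hence $\vone^Tu\le s^2\opt$ and $v^TAu\le s\vone^Tu\le s^3\opt$. Consider the Lagrangian
\[
\mathcal L(x,y)=\vone^Tx+\vone^Ty-y^TAx,\qquad 0\le x\le u,\quad 0\le y\le v .
\]
Substitute $x=\diag(u)(\vone+z')/2$ and $y=\diag(v)(\vone+z'')/2$, and put $z=(z',z'')$. With $\hat A=\diag(v)A\diag(u)/4$, the field $(\nabla_{z'}\mathcal L,-\nabla_{z''}\mathcal L)$ is $Kz+q$, where
\[
K=\begin{pmatrix}0&-\hat A^T\\ \hat A&0\end{pmatrix},\qquad
q=\begin{pmatrix}u/2-\hat A^T\vone\\ \hat A\vone-v/2\end{pmatrix}.
\]
Thus $W=O(s^3\opt)$ and $\gap(z)=\max\mathcal L(x,\cdot)-\min\mathcal L(\cdot,y)$.

To get $\hat x$, add $v_j(1-(Ax)_j)_+$ to the variable with the largest coefficient in row $j$, for every $j$. The result is feasible and costs exactly $\max\mathcal L(x,\cdot)$. To get $\hat y$, divide $y_j$ by the maximum of $1$ and all $(A^Ty)_i$ with $A_{ji}>0$. The result is feasible, and $y_j-\hat y_j\le v_j\sum_{i:A_{ji}>0}((A^Ty)_i-1)_+$. Summing over $j$,
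\[
\vone^T\hat y\ge\vone^Ty-\sum_iu_i((A^Ty)_i-1)_+=\min\mathcal L(\cdot,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Let $E$ be an exact cover instance with $m$ rows. The programs $\max_{x\ge0}\{\vone^TEx:Ex\le\vone\}$ and $\min_{x\ge0}\{\vone^TEx:Ex\ge\vone\}$ both have value $m$. An $\epsilon$-approximation to either one, with its entries capped at $1$, satisfies $\norm[1]{Ex-\vone}\le\epsilon m$. Scaling the variables puts these programs in the form~\eqref{eq:LP}, with non-zero entries in $\{1,\frac12,\frac13\}$. So a packing solver or a covering solver also solves exact cover. The same is clearly true of a solver for mixed packing-covering or for $\ell_\infty$-regression over a box. For two-commodity flow, see Appendix~\ref{app:proofs}.

Now suppose that exact cover has exponent $a$. By Lemma~\ref{lem:game}, it suffices to reach $\gap(z)\le\epsilon W$ in time $\Ot_s(n\epsilon^{-a})$ for an $s$-sparse game $(K,q)$ of dimension $n$. Apply Lemma~\ref{lem:dup} to get $(\bar K,\bar q)$. For $\bar z$ and $z'$ in their cubes, skew-symmetry and~\eqref{eq:dup} give
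\begin{align*}
\dotp{\bar K\bar z+\bar q,\bar z-Pz'}&=\dotp{\bar KPz'+\bar q,\bar z-Pz'}\\
&=\tfrac nW\dotp{Kz'+q,Q\bar z-z'}=\tfrac nW\dotp{KQ\bar z+q,Q\bar z-z'}.
\end{align*}
It is therefore enough to find $\bar z$ with gap at most $\epsilon n$ in the new game. Pad that game with zeros to dimension $2^L=O(n)$, and index its coordinates by $L$-bit strings. Introduce variables $p_i,p'_i\in[0,2]$ and $g^r_i\in[-5,5]$ for $0\le r\le L$, and consider the equations
\begin{gather*}
\bar K\bar z+\bar q=p-p',\qquad g^0_i=\bar q_i\bar z_i+p_i+p'_i,\\
g^r_i=\tfrac12\bigl(g^{r-1}_i+g^{r-1}_{i\oplus2^{r-1}}\bigr)\quad(1\le r\le L),\qquad g^L=0 .
\end{gather*}
A point of gap $0$ extends to a solution: take $p$ and $p'$ to be the positive and negative parts of $\bar K\bar z+\bar q$, so that every $g_i^L$ equals $2^{-L}\gap(\bar z)=0$. Conversely, each averaging level preserves $\sum_ig_i$ up to its own violations. So for any assignment within the given ranges, $\gap(\bar z)$ is at most the total violation of the equations. After we map every range to $[-1,1]$ and divide the equations by $20$, the system is balanced and has size $\Ot(sn)$. Part 1 of Lemma~\ref{lem:cube} completes the proof.
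\end{proof}

\section{A Linear System Solver from Packing or Covering}\label{sec:hard}

Throughout this section, $M$ is an $s$-sparse $n\times n$ matrix with singular values in $[1/\kappa,1]$. To solve $Mx=b$ means to find $\hat x$ with $\norm{\hat x-x}\le\delta\norm x$. Here $\norm{\cdot}$ is the Euclidean or spectral norm, and $|\cdot|$ acts entrywise.

\begin{theorem}\label{thm:hard}
Suppose that packing or covering has exponent $a$. Then:
\begin{enumerate}
\item any $k$ systems with matrix $M$ can be solved in total time $\Ot_s(n\kappa+kn\kappa^a)$;
\item a single system can be solved in time $\Ot_s(n(n\kappa)^a)$.
\end{enumerate}
\end{theorem}

For $\kappa=n$ the second bound is $\Ot_s(n^{1+2a})$, which is subquadratic when $a<1/2$. By Theorem~\ref{thm:equiv}, we may assume that exact cover has exponent $a$.

\subsection{Preliminaries and Regularizing the System}

Let
\[
\lambda=\frac1{4\kappa},\qquad K=\begin{pmatrix}0&M^T\\-M&0\end{pmatrix},\qquad B=\lambda I+K,\qquad z(b)=B^{-1}\begin{pmatrix}0\\-b\end{pmatrix}.
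\]
Since $K$ is skew-symmetric, $\norm{By}^2=\lambda^2\norm y^2+\norm{Ky}^2$ for all $y$. It follows that $\norm{B^{-1}}\le\kappa$, $\norm B\le2$ and $\norm{B^{-1}K}\le1$. If $Mx=b$, then $z(b)=B^{-1}K(x,0)$ and $(x,0)-z(b)=\lambda B^{-1}(x,0)$. Therefore
\begin{equation}\label{eq:reg}
\norm{z(b)}\le\norm x,\qquad\norm{z(b)-(x,0)}\le\tfrac14\norm x .
\end{equation}
By Cauchy--Schwarz, $\norm{|M|y}^2\le s\sum_{i,j}M_{ji}^2y_i^2\le s\norm y^2$, so $\norm{|B|}\le2\sqrt s$.

\subsection{Solving Inside a Given Box}

The next lemma is the only place where the LP solver is used. Note that $\kappa$ enters the accuracy only once.

\begin{lemma}\label{lem:box}
Given $b$, a vector $u>0$ with $|z(b)|\le u$, and $\theta\in(0,1)$, one can find $\hat z$ with $\norm{\hat z-z(b)}\le\theta\norm u$ in time $\Ot_s(n(\kappa/\theta^2)^a)$.
\end{lemma}
\begin{proof}
Let $U=\diag(u)$, $C=UBU$ and $f=U(0,b)$. The point $\zeta^*=U^{-1}z(b)$ lies in the cube and satisfies $C\zeta^*+f=0$. In particular $\norm[1]f\le\sum_{i,j}|C_{ij}|=u^T|B|u$, so $W\le6\sqrt s\norm u^2$. Part 2 of Lemma~\ref{lem:cube}, with $\epsilon=\lambda\theta^2/(12\sqrt s)$, gives $\zeta$ in the cube with $\norm[1]{C\zeta+f}\le\epsilon W$. Put $\hat z=U\zeta$. The symmetric part of $B$ is $\lambda I$, so
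\[
\lambda\norm{\hat z-z(b)}^2=\dotp{\zeta-\zeta^*,C\zeta+f}\le2\epsilon W\le\lambda\theta^2\norm u^2 .\qedhere
\]
\end{proof}

\subsection{Finding a Good Box}

Suppose that we know a bound $R\ge\norm x$. Then $u=R\vone$ is a valid box. Lemma~\ref{lem:box} with $\theta=1/(4\sqrt{2n})$, together with~\eqref{eq:reg}, gives $\hat x$ with $\norm{\hat x-x}\le R/2$. We replace $b$ by $b-M\hat x$ and $R$ by $R/2$, and repeat. Initially $\norm b\le\norm x\le\kappa\norm b$, so we can start from $R=\kappa\norm b$ and stop after $O(\log(\kappa/\delta))$ rounds. This proves part 2 of Theorem~\ref{thm:hard}. For part 1, we use a box that is smaller by a factor of about $\sqrt n$.

\begin{lemma}\label{lem:batch}
Let $Y\in\R^{n\times k}$ and $X=M^{-1}Y$. Given $Y$ and $R\ge\norm[F]X$, one can find, with high probability, a matrix $\hat X$ with $\norm[F]{\hat X-X}\le R/2$ in time $\Ot_s(n\kappa+kn\kappa^a)$.
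\end{lemma}
\begin{proof}
By adding zero columns we may assume that $k$ is a power of two. Let $Z\in\R^{2n\times k}$ be the result of applying the linear map $z(\cdot)$ to each column of $Y$, and let $Z_i$ be its $i$-th row. By~\eqref{eq:reg}, $\norm[F]Z\le R$, and the top half of $Z$ is within $R/4$ of $X$ in Frobenius norm.

We first estimate the row norms. Let $G$ be a $k\times\ell$ standard Gaussian matrix, with $\ell=\Ot(1)$. With high probability, $\norm{Z_iG}/\sqrt\ell$ lies in $[\frac12\norm{Z_i},2\norm{Z_i}]$ for all $i$. The columns of $ZG$ are $z(\cdot)$ applied to the columns of $YG$. We compute each of them by CG to additive error $R/\sqrt n$, in total time $\Ot_s(n\kappa+nk)$. Let $\nu_i$ be $R/\sqrt n$ plus the resulting estimate of $\norm{Z_iG}/\sqrt\ell$. Then
\[
\tfrac12\norm{Z_i}\le\nu_i\le2\norm{Z_i}+2R/\sqrt n,\qquad\text{and so}\qquad\norm\nu\le5R .
\]

Next let $\Theta$ be the orthogonal $k\times k$ Hadamard matrix with its rows multiplied by independent random signs. By Hoeffding's inequality, there is $\tau=\Ot(1)$, $\tau\geq1$, such that with high probability $|(Z\Theta)_{ij}|\le\tau\norm{Z_i}/\sqrt k$ for all $i$ and $j$. Thus $u=2\tau\nu/\sqrt k$ is a valid box for every column of $Z\Theta$, and $\norm u\le10\tau R/\sqrt k$.

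Apply Lemma~\ref{lem:box} with $\theta=1/(40\tau)$ to each column of $Y\Theta$. This gives $Z\Theta$ with Frobenius error at most $\sqrt k\,\theta\norm u\le R/4$, in time $\Ot_s(kn\kappa^a)$. Multiply by $\Theta^T$ and return the top half. The two multiplications by $\Theta$ and $\Theta^T$ take time $O(nk\log k)$.
\end{proof}

To prove part 1 of Theorem~\ref{thm:hard}, scale the non-zero right-hand sides to unit length, so that each solution has norm in $[1,\kappa]$. Start from $R=\kappa\sqrt k$ and apply Lemma~\ref{lem:batch} to successive residuals, with fresh randomness. After $O(\log(\kappa k/\delta))$ rounds, every column has error at most $\delta$.

\section{A Solver for Packing and Covering LPs from Linear Systems}\label{sec:solver}

\begin{theorem}\label{thm:solver}
For an $s$-sparse instance of~\eqref{eq:LP}, $\epsilon$-approximations to both programs can be computed in time $\Ot_s(N\epsilon^{-2/3})$, plus the time to solve $\Ot_s(\epsilon^{-2/3})$ linear systems to accuracy $(\epsilon/s)^{O(1)}$. Each system is $(s+1)$-sparse, has dimension at most $m+n$, and has condition number $\Ot_s(\epsilon^{-1/3})$. Hence, if linear systems have exponent $a$, then packing and covering have exponent $(2+a)/3$.
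\end{theorem}

With CG as the linear solver, this gives back the rate $1/\epsilon$.

\subsection{Preliminaries}

We solve the game of Lemma~\ref{lem:game}. Let $w_i=|q_i|+2\sum_j|K_{ij}|$, discard the coordinates with $w_i=0$, and let $\pi_i=w_i/W$. From now on, $K$ and $q$ stand for $\diag(w)^{-1}K$ and $\diag(w)^{-1}q$. Inner products and the norms $\norm[1]{\cdot}$ and $\norm{\cdot}$ are taken with respect to the probability measure $\pi$, so that $\norm[1]x\le\norm x\le\norm[\infty]x$. Then $K$ is skew-adjoint and $\norm[\infty]q\le1$. The operator norm of $K$ is at most $1/2$ in $\ell_\infty$, hence in $\ell_1$ by duality, and hence in $\ell_2$ by interpolation. With these conventions,
\[
\gap(z)/W=\max_{\norm[\infty]{z'}\le1}\dotp{Kz+q,z-z'}.
\]

For each coordinate $i$ and sign $\sigma\in\{\pm1\}$, the cube has a constraint with slack $t_{i\sigma}=1-\sigma z_i$. We keep a multiplier $p_{i\sigma}>0$ for it, and we write $\bar p_i=\sum_\sigma\sigma p_{i\sigma}$. For a quantity $r$ indexed by pairs, $\norm r^2=\sum_{i,\sigma}\pi_ir_{i\sigma}^2$. We also keep a path parameter $\mu$ and a velocity $\xi$. The algorithm tries to keep both
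\begin{equation}\label{eq:dh}
d_{i\sigma}=\frac{p_{i\sigma}t_{i\sigma}}{\mu}-1\qquad\text{and}\qquad h=Kz+q+\bar p+\mu(z+\xi)
\end{equation}
close to zero while it decreases $\mu$.

\subsection{A Truncated Interior Point Algorithm}

Fix $c=1/100$, a step size $0<\rho\le c^2$, and a truncation level $\Lambda=\rho^{-1/2}$. A superscript $+$ denotes the value at the end of an iteration, and $\mu^+=\mu/(1+\rho)$. For a proposed step $v$ in $z$, define
\[
r_{i\sigma}=\frac{\sigma v_i}{t_{i\sigma}},\qquad
\gamma_{i\sigma}=\frac{\mu^+}{p_{i\sigma}t_{i\sigma}}-1,\qquad
\phi_i=\sum_\sigma\sigma p_{i\sigma}(r_{i\sigma}+\gamma_{i\sigma}),\qquad
\tilde\xi=\frac v{2\rho}.
\]
The Newton step for the equation $p_{i\sigma}t_{i\sigma}=\mu^+$ multiplies $p_{i\sigma}$ by $1+r_{i\sigma}+\gamma_{i\sigma}$, so it adds $\phi$ to $\bar p$. We choose $v$ so that taking this step in full would leave $h$ almost unchanged:
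\begin{equation}\label{eq:newton}
Kv+\phi+\mu^+(z+v+\tilde\xi)-\mu(z+\xi)=e,\qquad\norm e\le\rho^2\mu .
\end{equation}
The left-hand side is affine in $v$.

\begin{algorithm}
\caption{Truncated interior point method for packing and covering}\label{alg:ipm}
\begin{algorithmic}[1]
\State $z\gets z^{\rm start}$ (Lemma~\ref{lem:start}), $\mu\gets\rho$, $\xi\gets0$, $p_{i\sigma}\gets\rho/t_{i\sigma}$
\While{$\mu>\rho^{3/2}$}
\State Find $v$ satisfying~\eqref{eq:newton}, and let $S=\{i:\max_\sigma|r_{i\sigma}|>c\}$.
\State For $i\notin S$: $z_i\gets z_i+v_i$ and $p_{i\sigma}\gets p_{i\sigma}(1+r_{i\sigma}+\gamma_{i\sigma})$.
\State For $i\in S$: keep $z_i$, and $p_{i\sigma}\gets p_{i\sigma}/(1+\rho)$.
\State $\xi\gets\tilde\xi$ with each entry truncated to $[-\Lambda,\Lambda]$, and $\mu\gets\mu^+$.
\EndWhile
\State \Return $z$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ipm} runs for $T$ iterations, where $L:=\rho T=\Theta(\log(1/\rho))$. The starting point has $d=0$ and $\norm h\le\rho^2$. We write $\eta=\tilde\xi-\xi^+$ for the component that truncation removes. The first lemma says that the iterates stay well centered.

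\begin{lemma}\label{lem:central}
Throughout the algorithm, $t_{i\sigma}>0$, $p_{i\sigma}>0$ and $|d_{i\sigma}|\le2c^2$. In each iteration, $|\gamma_{i\sigma}|\le c/25$, $\gamma_{i\sigma}^2\le3(\rho^2+d_{i\sigma}^2)$ and $\norm{d^+}^2\le8c^2\norm r^2$.
\end{lemma}
\begin{proof}
We use induction and drop the subscripts. Since $1+\gamma=1/((1+\rho)(1+d))$, we have $|\gamma|\le(\rho+|d|)/(1+d)$, which gives both bounds on $\gamma$. If $i\notin S$, then $t^+=t(1-r)$ and $p^+=p(1+r+\gamma)$ are positive. Using $pt=\mu^+/(1+\gamma)$, we get
\[
d^+=-\frac{r(r+\gamma)}{1+\gamma},\qquad\text{so}\qquad|d^+|\le2c|r|\le2c^2 .
\]
If $i\in S$, then $d^+=d$, so $|d^+|\le2c^2\le2c\max_\sigma|r_{i\sigma}|$. Squaring and summing gives the last claim.
\end{proof}

\subsection{Newton Step}

\begin{lemma}\label{lem:newton}
A step satisfying~\eqref{eq:newton} can be found in time $O(N)$, plus the time to solve one $(s+1)$-sparse system of condition number $O(\rho^{-1/2})$ to accuracy $\rho^{O(1)}$.
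\end{lemma}
\begin{proof}
Write $\phi_i=H_iv_i+g_i$, where $H_i=\sum_\sigma p_{i\sigma}/t_{i\sigma}$ and $g_i=\sum_\sigma\sigma p_{i\sigma}\gamma_{i\sigma}$. Then $e=(K+D)v-b$, where
\[
D=\diag(H)+\mu^+\bigl(1+\tfrac1{2\rho}\bigr)I\succeq\tfrac{\sqrt\rho}3I,\qquad b=\mu\xi+\rho\mu^+z-g .
\]
Let $G=(I+D)^{-1/2}$ and $M=G(K+D)G$. Then $\norm M\le2$ and $\dotp{x,Mx}\ge\frac{\sqrt\rho}6\norm x^2$, so the condition number is $O(\rho^{-1/2})$. Conjugating by $\diag(\pi)^{1/2}$ gives a matrix with the same sparsity, and the same condition number in the unweighted norm. Also $\norm{Gb}=O(1)$, because $\mu\norm[\infty]\xi\le1$ and $|g_i|/\sqrt{H_i}\le\sum_\sigma\sqrt{p_{i\sigma}t_{i\sigma}}\le1$.

Solving $Mx=Gb$ to accuracy $\rho^{O(1)}$ therefore gives $v'=Gx$ whose residual $e'=(K+D)v'-b$ satisfies $\norm{Ge'}\le\rho^2\mu/2$. The corrected step $v=v'-G^2e'$ has residual $e=(I-K)G^2e'$, of norm at most $\rho^2\mu$.
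\end{proof}

\subsection{Freezing and Truncation Steps}

We now show that freezing and truncation are rare. Both consume the potential
\[
\Phi=\norm\xi^2+\frac3\rho\norm d^2,
\]
which starts at $0$ and grows slowly.

\begin{lemma}\label{lem:potential}
In each iteration, $\Phi^++2\Lambda\norm[1]\eta+\frac{c^2}{4\rho}\pi(S)\le\Phi+8\rho$.
\end{lemma}
\begin{proof}
Put $\xi'=\xi+e/\mu$. Since $\norm\xi\le\Lambda$ and $\norm{e/\mu}\le\rho^2$, we have $\norm{\xi'}^2\le\norm\xi^2+\rho$. Dividing~\eqref{eq:newton} by $\mu^+$ gives
\[
(Kv+\phi)/\mu^++(1+2\rho)\tilde\xi=(1+\rho)\xi'+\rho z .
\]
Take the inner product with $2\tilde\xi=v/\rho$. The term with $K$ vanishes, and $\norm z\le1$, so
\[
\frac{\dotp{v,\phi}}{\rho\mu^+}+(2+4\rho)\norm{\tilde\xi}^2\le(1+\rho)^2\norm{\tilde\xi}^2+\norm{\xi'}^2+\rho\norm{\tilde\xi}^2+\rho .
\]
Hence
\begin{equation}\label{eq:energy}
\frac{\dotp{v,\phi}}{\rho\mu^+}+\norm{\tilde\xi}^2\le\norm\xi^2+2\rho .
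\end{equation}
Next, $r(r+\gamma)\ge(r^2-\gamma^2)/2$ and $|\gamma|\le1/2$. With Lemma~\ref{lem:central} and $24c^2\le1/12$, this gives
\begin{align*}
\frac{\dotp{v,\phi}}{\mu^+}=\sum_{i,\sigma}\pi_i\frac{r_{i\sigma}(r_{i\sigma}+\gamma_{i\sigma})}{1+\gamma_{i\sigma}}
&\ge\tfrac13\norm r^2-\norm\gamma^2\\
&\ge\tfrac14\norm r^2+3\norm{d^+}^2-3\norm d^2-6\rho^2 .
\end{align*}
Finally, $\norm r^2\ge c^2\pi(S)$ and $\norm{\tilde\xi}^2\ge\norm{\xi^+}^2+2\Lambda\norm[1]\eta$. Substituting these three bounds into~\eqref{eq:energy} proves the lemma.
\end{proof}

Summing over the $T$ iterations, we obtain
\begin{equation}\label{eq:totals}
\norm{\xi^{\rm final}}^2\le8L,\qquad\sum\norm[1]\eta=O(L/\Lambda),\qquad\sum\pi(S)=O(\rho L).
\end{equation}

\subsection{Bounding the Total Error}

\begin{lemma}\label{lem:damage}
In each iteration, $\norm[1]{h^+-h}=O(\rho\Lambda\pi(S)+\rho\norm[1]\eta+\rho^3)$.
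\end{lemma}
\begin{proof}
Let a subscript $S$ denote restriction to the coordinates in $S$. By~\eqref{eq:dh} and~\eqref{eq:newton},
\[
h^+-h=e-\mu^+\eta-(K+\mu^+I)v_S-\bigl(\phi+\tfrac\rho{1+\rho}\bar p\bigr)_S .
\]
Since $\mu\le\rho$, the first two terms contribute at most $\rho^3+\rho\norm[1]\eta$. Since $v=2\rho(\xi^++\eta)$, we have $\norm[1]{v_S}\le2\rho(\Lambda\pi(S)+\norm[1]\eta)$, which bounds the third term.

For the last term, let $i\in S$ and let $\sigma$ be the sign with the smaller slack. Then $|r_{i\sigma}|>c$, and $p_{i,-\sigma}\le2p_{i\sigma}$ by Lemma~\ref{lem:central}. In the notation of Lemma~\ref{lem:newton},
\[
|\phi_i|\ge H_i|v_i|-|g_i|\ge cp_{i\sigma}-\tfrac{3c}{25}p_{i\sigma}\ge2\rho p_{i\sigma}\ge\rho|\bar p_i| .
\]
So the last term contributes at most $2\norm[1]{\phi_S}$. Solving~\eqref{eq:newton} for $\phi$, and writing $J=2\rho K+(1+2\rho)\mu^+I$, we get
\[
\phi=(\mu\xi+\rho\mu^+z-J\xi^+)+(e-J\eta).
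\]
The operator $J$ has norm $O(\rho)$ in both $\ell_\infty$ and $\ell_1$. Thus the first part is $O(\rho\Lambda)$ in $\ell_\infty$, and the second is $O(\rho^3+\rho\norm[1]\eta)$ in $\ell_1$. The bound on $\norm[1]{\phi_S}$ follows.
\end{proof}

By Lemma~\ref{lem:damage} and~\eqref{eq:totals}, at the end of the algorithm
\[
\norm[1]h=O(\rho^2+\rho^2\Lambda L+\rho L/\Lambda+\rho^2L)=O(\rho^{3/2}L).
\]
Now let $z'$ be any point of the cube. Then $\norm[\infty]{z-z'}\le2$, and $\bar p_i(z'_i-z_i)\le\sum_\sigma p_{i\sigma}t_{i\sigma}\le3\mu$ for every $i$. Since $\mu\le\rho^{3/2}$ at the end,
\begin{align*}
\dotp{Kz+q,z-z'}&=\dotp{h-\mu(z+\xi),z-z'}+\dotp{\bar p,z'-z}\\
&\le2\norm[1]h+2\mu(1+\sqrt{8L})+3\mu=O(\rho^{3/2}L).
\end{align*}
That is, the output satisfies
\begin{equation}\label{eq:final}
\gap(z)=O\bigl(\rho^{3/2}\log(1/\rho)\,s^3\opt\bigr).
\end{equation}

\subsection{Finding a Good Starting Point}

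Let $F_1(z)=Kz+q+\rho z$, and let $F_2(z)_i=2\rho z_i/(1-z_i^2)$. At the start of Algorithm~\ref{alg:ipm} we have $h=F_1(z)+F_2(z)$. This operator is $\rho$-strongly monotone, so Peaceman--Rachford splitting~\cite{LM79} makes it small within our time budget.

\begin{lemma}\label{lem:start}
A point $z^{\rm start}$ in the open cube with $\norm{F_1(z^{\rm start})+F_2(z^{\rm start})}\le\rho^2$ can be found in time $\Ot(N/\rho)$.
\end{lemma}
\begin{proof}
Let $J_l=(I+F_l)^{-1}$ and $R_l=2J_l-I$. The map $R_2$ is $1$-Lipschitz, because $F_2$ acts on each coordinate as an increasing bijection from $(-1,1)$ to $\R$. The map $R_1$ is affine, with linear part $((1-\rho)I-K)((1+\rho)I+K)^{-1}$. We have $\norm{((1\pm\rho)I\pm K)x}^2=(1\pm\rho)^2\norm x^2+\norm{Kx}^2$, so $R_1$ is $(1-\rho)$-Lipschitz.

Iterate $y\gets R_1R_2y$ from $y=0$. The first step has length at most $2$, so after $O(\rho^{-1}\log(1/\rho))$ steps we have $\norm{R_1R_2y-y}\le\rho^2/4$. Let $z=J_2y$ and $z'=J_1(2z-y)$. Then
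\[
R_1R_2y-y=2(z'-z),\qquad F_1(z)+F_2(z)=((1+\rho)I+K)(z-z'),
\]
so $\norm{F_1(z)+F_2(z)}\le\norm{R_1R_2y-y}$.

It remains to evaluate the two resolvents. A Neumann series gives $J_1$ to error $\rho^5$ with $O(\log(1/\rho))$ products by $K$. For $J_2$, solve $f+F_2^{-1}(f)=y_i$ by bisection on $f\in[y_i-1,y_i+1]$, where $F_2^{-1}(f)=f/(\rho+\sqrt{\rho^2+f^2})$ is $O(1/\rho)$-Lipschitz. After $O(\log(1/\rho))$ bisection steps we have the exact value of $J_2$ at a point within $\rho^5$ of $y$. By contraction, these errors add only $O(\rho^4)$ to the final bound.
\end{proof}

Choose $\rho$ with $1/\rho=\Ot_s(\epsilon^{-2/3})$ so that the right-hand side of~\eqref{eq:final} is at most $\epsilon\opt$. Lemma~\ref{lem:game} then gives $\epsilon$-approximations to both programs. There are $\Ot(1/\rho)$ iterations, and by Lemma~\ref{lem:newton} each solves one system of condition number $O(\rho^{-1/2})$. This proves Theorem~\ref{thm:solver}, and with it~\eqref{eq:main}.

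\begin{appendices}
\section{Missing Proofs}\label{app:proofs}

Both constructions adapt standard gadgets. The binary expansion of coefficients appears in~\cite{Itai78,DKZ22}, and the network is that of Even, Itai and Shamir~\cite{EIS76}. What we need to check is that $\ell_1$ errors grow by only a constant factor.

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
A \emph{literal} is an expression $w$ or $1-w$, where $w\in[0,1]$ is a variable. Substitute $z=2x-\vone$. Let $\ell_{ji}$ be $x_i$ if $C_{ji}>0$, and $1-x_i$ otherwise. Then
\[
(Cz+f)_j=2\Bigl(\sum_i|C_{ji}|\ell_{ji}-t_j\Bigr),\qquad t_j=\tfrac12\Bigl(\sum_i|C_{ji}|-f_j\Bigr),
\]
and $t_j\in[0,1]$ because a solution exists. Let $\beta=\lceil\log_2(2N/\epsilon)\rceil$. Round $|C_{ji}|$ down to $c_{ji}$ and $t_j$ up to $\tilde t_j$, both multiples of $2^{-\beta}$. If row $j$ has $k_j$ non-zeros, replace it by
\begin{equation}\label{eq:rounded}
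\sum_ic_{ji}\ell_{ji}+(k_j+1)2^{-\beta}y_j=\tilde t_j,
\end{equation}
where $y_j\in[0,1]$ is a new variable. Every solution of the original system in the cube extends to a solution of~\eqref{eq:rounded}. Conversely, $\norm[1]{Cz+f}$ is at most $\epsilon$ plus twice the total violation of~\eqref{eq:rounded}.

We compute both sides of~\eqref{eq:rounded} by a circuit. A gate defines a new variable $w$ from literals $\ell,\ell'$, and it is an equation which says that at most three literals sum to $1$:
\[
\begin{array}{ll}
\text{constants: } w=1\ \text{ or }\ (1-w)=1, & \text{copy: } w+(1-\ell)=1,\\
\text{add: } \ell+\ell'+(1-w)=1, & \text{halve: } w+w+(1-\ell)=1.
\end{array}
\]
Each $x_i$ feeds a chain of copies, one for each non-zero in column $i$. Each term of~\eqref{eq:rounded} is a coefficient in $[0,1]$ times a literal or a fresh constant $1$. We halve this literal or constant $\beta$ times in a chain, and add the values selected by the binary digits of the coefficient to a running sum. For each $j$, one more equation of the copy form says that the two sides agree. There are $O(N\beta)$ equations, and each variable occurs $O(1)$ times. A solution of~\eqref{eq:rounded} extends to all the gates with values in $[0,1]$, since the running sums never exceed $\tilde t_j\le1$.

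Now take any assignment. The circuit is affine, so an error in a gate changes each output by a fixed multiple of that error. The absolute values of these multiples sum to at most $\sum_jc_{ji}\le1$ for a copy of $x_i$, to at most $1+\frac12+\frac14+\dots=2$ for a halving gate, and to at most $1$ for any other gate. So the total violation of~\eqref{eq:rounded} is at most twice that of the circuit equations.

Finally, replace each variable $w$ by a path of $O(1)$ variables $w_0,w_1,\dots$, with equations $w_l+w_{l+1}=1$. Give each occurrence of $w$ its own variable of even index, and each occurrence of $1-w$ its own variable of odd index. The result has the form $Ex=\vone$ with $E$ a $3$-sparse $0/1$ matrix, and it is still solvable. Setting $w=w_0$ increases the total violation by at most a constant factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv} for two-commodity flow]
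Let $E\in\{0,1\}^{m\times n}$ be an exact cover instance, and let row $j$ have $k_j$ ones. We build a network with unit capacities, sources $s_1,s_2$ and sinks $t_1,t_2$.

For each column $i$, add edges $s_1\to a_i$ and $b_i\to t_1$, and two internally disjoint paths $P_i^0,P_i^1$ from $a_i$ to $b_i$. Each path contains one \emph{marked} edge for every $j$ with $E_{ji}=1$. Marked edges share no endpoints, and they avoid $a_i$ and $b_i$. For the edge marked $j$ on $P^\sigma_i$, add an edge from $s_2$ to its tail, and an edge from its head to a vertex $r_j^\sigma$. Join $r_j^0$ to $t_2$ by one edge, and $r_j^1$ to $t_2$ by $k_j-1$ edges. The network is acyclic and has $O(m)$ edges.

The total flow is at most $n+\sum_jk_j\le6m$, and the first bound is attained. Indeed, if $Ex^*=\vone$, send $x_i^*$ units of commodity 1 along $P_i^1$ and $1-x_i^*$ units along $P_i^0$, and let commodity 2 fill the marked edges.

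Consider any feasible flow. Commodity 1 can travel only along whole paths $P_i^\sigma$. Say it sends $x_i$ units along $P_i^1$ and $1-x_i-\Delta_i$ units along $P_i^0$, where $\Delta_i\ge0$. Let $F_j^\sigma$ be the flow of commodity 2 through $r_j^\sigma$. All of it arrives through edges marked $j$, so
\[
F_j^0\le(Ex)_j+(E\Delta)_j,\qquad F_j^1\le k_j-(Ex)_j .
\]
Hence $|(Ex)_j-1|\le(1-F_j^0)+(k_j-1-F_j^1)+(E\Delta)_j$. Summing over $j$, we see that $\norm[1]{Ex-\vone}$ is at most three times the amount by which the flow falls short of the optimum. For an $\epsilon$-approximation, this is at most $18\epsilon m$.
\end{proof}
\end{appendices}

\end{document}
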